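# Fundamental Tradeoffs between Width and Robustness: A Law without Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small neural network can fit noisy data, but fitting them robustly appears to need many more neurons. Bubeck, Li and Nagaraj conjectured that a two-layer network with $k$ neurons that fits $n$ random labels has Lipschitz constant at least $c\sqrt{n/k}$. The general bounds known so far lose a logarithmic factor and restrict either the weights or the activation. We prove the bound $c\sqrt{n/k}$ for the Lipschitz constant on $\mathbb R^d$, the quantity that certifies robustness against a Wasserstein adversary. It holds for Gaussian features, every width, arbitrary Lipschitz activations and arbitrary weights, whenever $n$ is polynomial in $d$. For $n\le d^q$ the constant decays only as $(\log q)^{-1/2}$. The proof replaces discretization of the weights by a correlated Gaussian perturbation that respects cancellations between neurons.

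## 1 Introduction

Neural networks are routinely trained until they fit their data, noise included, and the resulting predictors can be very sensitive to small changes of the input. Adversarial training reduces this sensitivity, usually at some cost in accuracy. Larger models seem to lower that cost.

Mehrabi, Javanmard, Rossi, Rao and Mai [MJR+21] asked which part of the cost is unavoidable, and how it depends on the adversary's power, the dimension and the number of neurons. For a linear predictor $\theta$ and a 2-Wasserstein adversary of power $\varepsilon$, they showed that the adversarial and standard risks satisfy $\sqrt{\mathsf{AR}}=\sqrt{\mathsf{SR}}+\varepsilon|\theta|$. They studied the effect of width numerically, for random features.

For nonlinear predictors the Lipschitz constant takes the place of $|\theta|$. This leads to the following question.

> *How large must the Lipschitz constant of a two-layer network with $k$ neurons be, if it fits $n$ samples below the noise level?*

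Bubeck, Li and Nagaraj [BLN21] conjectured the lower bound $c\sqrt{n/k}$. They stated it for the Lipschitz constant on the sphere, and proposed the Lipschitz constant on the whole space as a mild weakening. We prove the whole-space form for polynomial sample sizes.

**Contributions.**

- We prove a tradeoff between training error, Lipschitz constant and width. It allows arbitrary weights and a different, data-dependent Lipschitz activation for each neuron (Theorem 3.1).
- We show that 1-Lipschitz networks of width $k$ have complexity $O(\sqrt{k/n})$ for polynomial $n$, with no logarithm of $n$, $k$, $d$ or the weights (Theorem 3.2).
- We deduce the bound $c\sqrt{n/k}$ for random labels. In particular, an $O(1)$-Lipschitz interpolant needs $\Omega(n)$ neurons. For ReLU networks without biases and $k\ge n/d$, the bound also holds for the Lipschitz constant on the sphere (Corollary 3.3).

### 1.1 Further related work

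The paper [BLN21] treats a spectral proxy for the Lipschitz constant, the case $n\approx d$, and certain polynomial activations. Bubeck and Sellke [BS21] proved the law up to a logarithm for general architectures with polynomially bounded parameters. The closest result is that of Shmalo [Shm26]. It allows arbitrary weights and gives $c\sqrt{n/(k\log(knd))}$ for piecewise-linear activations, on the sphere or on a ball. It leaves open both the removal of the logarithm and general activations at general width. Related laws are known for random features [BKM23], log-concave features [Pet26] and classifiers [vB+26].

Our proof draws on several classical ideas:

- measuring complexity by the noise that the weights tolerate [HvC93];
- Gaussian interpolation in the manner of Maurey and Pisier [Pis86];
- energy-decrement decompositions [FK99];
- maximum-determinant matrices [Joh48, Dem72];
- random partitions that represent a kernel [RR07];
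- singular integrals along lines [CZ56].

## 2 Problem formulation

We observe $y_i=f_*(x_i)+e_i$ for $i=1,\dots,n$. The features $x_i$ are i.i.d. $\mathsf N(0,I_d/d)$, the function $f_*$ is bounded, and the noise vector $e$ is independent of the features. Put
$$\hat\sigma^2=\frac1n\sum_i(e_i-\bar e)^2,\qquad \bar e=\frac1n\sum_ie_i .$$
Let $\mathcal F_k$ be the class of functions
$$f(x)=\sum_{l=1}^k g_l(w_l\cdot x),\qquad |w_l|=1,\quad g_l:\mathbb R\to\mathbb R\ \text{Lipschitz}.$$
No bound is placed on the Lipschitz constants of the $g_l$. Thus $\mathcal F_k$ contains every network $\sum_{l\le k} a_l\psi(u_l\cdot x+b_l)$ with Lipschitz activation $\psi$.

### 2.1 Adversarial setting

Let $\mathsf{SR}(f)=\frac1n\sum_i(y_i-f(x_i))^2$ be the standard risk under the empirical distribution. As in [MJR+21], let $\mathsf{AR}(f)$ be the largest risk after a shift of the features of 2-Wasserstein size at most $\varepsilon$. Write $\operatorname{Lip}(f)$ for the Lipschitz constant on $\mathbb R^d$. Minkowski's inequality gives the certificate
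$$\sqrt{\mathsf{AR}(f)}\le\sqrt{\mathsf{SR}(f)}+\varepsilon\operatorname{Lip}(f).\tag{1}$$
Point masses show that $\operatorname{Lip}(f)$ is the smallest constant for which (1) holds for every data distribution and every $\varepsilon$.

### 2.2 Background on Gaussian smoothing and packing numbers

Throughout, $c,C$ are positive absolute constants, $\xi$ is a standard Gaussian vector, and $\|\cdot\|$ is the Frobenius norm of a tensor. Let $H_th(x)=\mathbb E\,h(x+\sqrt t\,\xi)$. The Hermite expansion gives
$$\sum_{j\ge0}\frac{\|\nabla^jH_1h(x)\|^2}{j!}=\mathbb E|h(x+\xi)|^2 .\tag{2}$$
Applying (2) to the gradient of a 1-Lipschitz function $F$ yields
$$\|\nabla^jH_1F(x)\|^2\le (j-1)!\qquad(j\ge1).\tag{3}$$

We use the Gaussian Poincaré and concentration inequalities, Hoeffding's inequality and Dudley's bound [BLM13]. The last says that if $S$ lies in the unit ball of $\mathbb R^m$ and has packing numbers $M(\delta)$, then for $0<\delta_0\le1$,
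$$\mathbb E\sup_{y\in S}\,y\cdot\xi\le C\delta_0\sqrt m+C\int_{\delta_0}^1\sqrt{\log M(\delta)}\,d\delta .\tag{4}$$

We also use two facts about VC dimension.

- A class of sets defined by one polynomial inequality of degree at most $r$ in $p$ real parameters has VC dimension at most $2p\log_2(8er)$ [GJ95].
- In a class of VC dimension $V$, a family whose pairwise symmetric differences have probability at least $\eta$ has at most $e(V+1)(2e/\eta)^V$ members [Hau95].

## 3 Main results

We assume that
$$d\ge d_0,\qquad 2\le q\le d^{1/1000},\qquad n\le d^q,$$
where $d_0$ is a large absolute constant.

### 3.1 The tradeoff

**Theorem 3.1.** *Let $t>0$. With probability at least $1-2e^{-d/2}-e^{-t^2/2}$, for all $k\ge1$ and all $f\in\mathcal F_k$,*
$$\sqrt{\mathsf{SR}(f)}+C\sqrt{\frac{k\log q}{n}}\;\operatorname{Lip}(f)\ \ge\ \hat\sigma-\frac{t\|f_*\|_\infty}{\sqrt n}.$$

The left side is the certificate (1) at $\varepsilon=C\sqrt{k\log q/n}$. Hence, for polynomial $n$, certifying an adversarial risk below the noise level through (1) takes $\Omega(n\varepsilon^2)$ neurons, whatever the training algorithm. The theorem follows from a complexity bound.

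**Theorem 3.2.** *For every $k\ge1$ and every unit vector $\zeta\in\mathbb R^n$,*
$$\mathbb E\sup_{f\in\mathcal F_k,\ \operatorname{Lip}(f)\le1}\ \sum_{i=1}^n\zeta_i\big(f(x_i)-\mathbb Ef(x_i)\big)\le C\sqrt{k\log q}.$$

These theorems are proved in Sections 4.1 and 4.2.

### 3.2 Random labels

**Corollary 3.3.** *Let the labels be i.i.d. uniform signs, independent of the features. In each case below, with probability at least $1-3e^{-d/2}-2e^{-n/8}$, the conclusion holds for all $k$ and all $f\in\mathcal F_k$ with $\mathsf{SR}(f)\le1/2$.*

*(i) For Gaussian features, $\operatorname{Lip}(f)\ge c\sqrt{n/(k\log q)}$.*

*(ii) For features uniform on the unit sphere, $\operatorname{Lip}(f)\ge c\min\{\sqrt{n/(k\log q)},\sqrt d\}$.*

*(iii) If, in (ii), $f$ is positively homogeneous of degree one, the same bound holds for its Lipschitz constant on the sphere. This covers ReLU networks without biases.*

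The proof is in Section 4.3.

**Remark 3.4.** For fixed $q$, the excluded dimensions are bounded, and then so is $n$. The left side in Theorem 3.2 is always at most $2\sqrt n$. So, with constants depending on $q$, the results hold for all $d$ and all $n\le d^q$.

Two parts of the conjecture of [BLN21] are not settled here. One is the logarithm-free bound for networks with biases that are Lipschitz only on the sphere. The other is the removal of $\log q$ for superpolynomial $n$.

### 3.3 Perturbing the first layer

Discretizing the directions $w_l$ at polynomial precision costs entropy of order $kd\log d$. Constant precision would cost only $kd$, but it destroys the cancellations that keep the network Lipschitz. We instead add Gaussian noise that is correlated across neurons. The low-order terms in this noise are removed by a polynomial correction. The covariance is chosen so that the higher-order terms are controlled by derivatives of the whole network.

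Let $\mathcal G_k=\{F\in\mathcal F_k:\operatorname{Lip}(F)\le1\}$. Assume $k\le n$, and set
$$K=2k,\qquad \Lambda=q\log d,\qquad D=\lceil300q\rceil .$$
Then $K\le e^{2\Lambda}$ and $\Lambda\le d^{1/500}$. The following lemma is an analogue, for general activations, of the rigidity lemma in [Shm26].

**Lemma 3.5.** *Up to an additive constant, every $F\in\mathcal G_k$ can be written as*
$$F(x)=u_0\cdot x+\sum_{l=1}^Kg_l(w_l\cdot x),\tag{5}$$
*where $|w_l|=1$, each $g_l$ is 1-Lipschitz with $g_l(0)=0$, and $w_{l+k}=-w_l$, $g_{l+k}(t)=g_l(-t)$ for $l\le k$.*

For $F$ in the form (5), let $W$ be the matrix with rows $w_l$, and define $A^{j}(x)\in\mathbb R^K$ by
$$A^j_l(x)=(H_1g_l)^{(j)}(w_l\cdot x).$$
Write $\Sigma^{\circ j}$ for the entrywise $j$-th power of a matrix $\Sigma$.

**Proposition 3.6.** *There is a finite set $\mathfrak F$ of pairs $(P,\Sigma)$, depending only on $k,d,q$, with $\log|\mathfrak F|\le Ckd$. In each pair, $P\in\mathbb R^{K\times d}$ and $\Sigma$ is a positive definite $K\times K$ matrix with diagonal at most $2$. For each $F\in\mathcal G_k$ in the form (5), there is a random $(P,\Sigma)\in\mathfrak F$ such that:*

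*(i) $\operatorname{tr}\big((W-P)^{\sf T}\Sigma^{-1}(W-P)\big)\le2K$ always;*

*(ii) $\mathbb E\big[A^j(x)^{\sf T}\Sigma^{\circ j}A^j(x)\big]\le C_0^j\,j!$ for all $x\in\mathbb R^d$ and $j>D$, where $C_0$ is an absolute constant.*

**Proposition 3.7.** *Let $1\le R\le3d^q$, let $z_1,\dots,z_n\in\mathbb R^d$ satisfy $|z_i|\le R\sqrt d$, and let $\zeta\in\mathbb R^n$ be a unit vector. Put $G(F)=(\zeta_i\nabla H_2F(z_i))_{i\le n}$. For $d^{-q}\le\delta\le1$, the packing numbers of $\{G(F):F\in\mathcal G_k\}\subset\mathbb R^{nd}$ satisfy*
$$\log M(\delta)\le CRkd\,\log q\,\log(2/\delta).$$

These three statements are proved in Sections 4.4–4.6.

## 4 Proof of theorems and technical lemmas

Write $x_i=\xi_i/\sqrt d$. The map $f\mapsto\sqrt d\,f(\cdot/\sqrt d)$ preserves $\mathcal G_k$, so Theorem 3.2 is equivalent to
$$\mathbb EZ_k\le C\sqrt{kd\log q},\qquad Z_k:=\sup_{F\in\mathcal G_k}\sum_i\zeta_i\big(F(\xi_i)-\mathbb EF(\xi)\big).\tag{6}$$
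Suprema over $\mathcal G_k$ are measurable because this class is separable under locally uniform convergence.

### 4.1 Proof of Theorem 3.1

Condition on the noise and assume $\hat\s>0$, where $\hat\s$ stands for $\hat\sigma$. Take $\zeta_i=(e_i-\bar e)/(\sqrt n\,\hat\sigma)$. This is a unit vector with $\sum_i\zeta_i=0$.

The variable $Z_k$ is a 1-Lipschitz function of $(\xi_1,\dots,\xi_n)$, so it exceeds its mean by $\sqrt{kd}$ with probability at most $e^{-kd/2}$. By (6) and a union bound, with probability at least $1-2e^{-d/2}$,
$$\sum_i\zeta_if(x_i)\le C\sqrt{k\log q}\,\operatorname{Lip}(f)\qquad\text{for all }k\text{ and }f\in\mathcal F_k .\tag{7}$$
By Hoeffding's inequality, $\sum_i\zeta_if_*(x_i)\ge-t\|f_*\|_\infty$ with probability at least $1-e^{-t^2/2}$. The theorem now follows from
$$\sqrt{n\,\mathsf{SR}(f)}\ge\sum_i\zeta_i(y_i-f(x_i))=\sqrt n\,\hat\sigma+\sum_i\zeta_if_*(x_i)-\sum_i\zeta_if(x_i).\qquad\square$$

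### 4.2 Proof of Theorem 3.2

Since $|F(\xi_i)-\mathbb EF|\le|\xi_i|+\sqrt d$, we always have $\mathbb EZ_k\le2\sqrt{nd}$. We may therefore assume $k\le n$.

For $0<t<1$, put $\tau=1-t$ and $X_t=tx+\sqrt{t\tau}\,\xi$. The function $m(t)=\mathbb E_\xi H_\tau F(X_t)$ runs continuously from $\mathbb EF$ at $t=0$ to $F(x)$ at $t=1$. The heat equation and Gaussian integration by parts give
$$m'(t)=\mathbb E_\xi\big[x\cdot\nabla H_\tau F(X_t)-t\,\Delta H_\tau F(X_t)\big]=\tau^{-1/2}\,\mathbb E_\xi\big[\nabla H_\tau F(X_t)\cdot X_t'\big],$$
where $X'_t=\sqrt\tau\,x-\sqrt t\,\xi$. When $x$ is standard Gaussian, $X'_t$ is standard Gaussian and independent of $X_t\sim\mathsf N(0,tI)$. Applying this to each $\xi_i$, we obtain
$$\mathbb EZ_k\le\int_0^1\tau^{-1/2}\;\mathbb E\sup_{F\in\mathcal G_k}\sum_i\zeta_i\nabla H_\tau F(X_{t,i})\cdot X'_{t,i}\;d\tau .\tag{8}$$

Given the $X_{t,i}$, the expected supremum is at most $\sqrt{nd}$. Hence the range $\tau<d^{-2q}$ contributes at most $2\sqrt d$. The event that some $|X_{t,i}|>2\sqrt d$ has probability at most $ne^{-d/2}$, and so contributes at most $1$.

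Otherwise, put $h=\sqrt{\tau/2}$ and $F_h=F(h\,\cdot)/h\in\mathcal G_k$. Then $\nabla H_\tau F(X)=\nabla H_2F_h(X/h)$. Apply Proposition 3.7 with $z_i=X_{t,i}/h$ and $R=3/\sqrt\tau$, and then (4) with $\delta_0=d^{-q}$. The conditional expected supremum in (8) is at most $C\tau^{-1/4}\sqrt{kd\log q}$. Since $\tau^{-3/4}$ is integrable, (6) follows. $\square$

### 4.3 Proof of Corollary 3.3

Take $f_*=0$ and $e=y$. With probability at least $1-2e^{-n/8}$ we have $\hat\sigma^2\ge3/4$, and then $\hat\sigma-\sqrt{\mathsf{SR}(f)}\ge0.15$. Theorem 3.1 gives (i).

For (ii), use the features $\xi_i/|\xi_i|$. This changes the left side of (7) by at most
$$\frac{\operatorname{Lip}(f)}{\sqrt d}\sum_i|\zeta_i|\,\big||\xi_i|-\sqrt d\big| .$$
The sum is 1-Lipschitz in $(\xi_i)$ and has mean at most $\sqrt{2n}$. It is therefore at most $\sqrt{2n}+\sqrt d$ with probability at least $1-e^{-d/2}$. The argument of Section 4.1 then gives
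$$0.15\le C\operatorname{Lip}(f)\big(\sqrt{k\log q/n}+d^{-1/2}\big).$$

For (iii), let $L$ be the Lipschitz constant on the sphere. There $f$ is within $2L$ of a constant, so $2L\ge0.15$. Some feature has $|f(x_i)|\le2$, so $|f|\le2+2L$ on the sphere. Homogeneity gives $\operatorname{Lip}(f)\le L+(2+2L)\le CL$. $\square$

### 4.4 Proof of Lemma 3.5

Merge terms with parallel directions. Fix $l$ and choose $u\perp w_l$ with $u\cdot w_m\ne0$ for all $m\ne l$. For $a,a'\in\mathbb R$ and $h>0$, the quantity
$$F(tu+(a+h)w_l)-F(tu+aw_l)-F(tu+(a'+h)w_l)+F(tu+a'w_l)$$
is at most $2h$ in absolute value.

Average it over $t\in[0,T]$ and let $T\to\infty$. The contribution of each $m\neq l$ is a difference of two translates of a bounded function of $t$, so its average tends to zero. Thus
$$|g_l(a+h)-g_l(a)-g_l(a'+h)+g_l(a')|\le2h .$$
So $g_l'$ has essential oscillation at most $2$, and $g_l$ is an affine function plus a 1-Lipschitz function vanishing at $0$. Collect the affine parts, pad with zero terms, and split each term equally between $w_l$ and $-w_l$. $\square$

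### 4.5 Proof of Proposition 3.6

Fix $F$. In the estimates below, $x$ and $j>D$ are arbitrary and $A=A^j(x)$. The construction of $(P,\Sigma)$ will not depend on $x$ or $j$.

Put $M_r=\sum_lA_lw_l^{\otimes r}$, so that $M_j=\nabla^jH_1F(x)$. By (3),
$$A_l^2\le j!,\qquad \|M_j\|^2\le j!,\qquad \|M_r\|^2\le K^2j!.\tag{9}$$
The symmetry in (5) gives $M_r=0$ unless $r\equiv j\pmod 2$. We first show that the Lipschitz condition also controls the moments of order above $j$.

**Lemma 4.1.** $\ \sum_{r\ge j}r^{-3/2}\|M_r\|^2\le C\Lambda^2(j+1)!$.

*Proof.* For $0<\gamma\le1/2$, write $\langle a\rangle^\gamma=\operatorname{sign}(a)|a|^\gamma$ and define
$$\mathcal D^\gamma_u\Phi(x)=c_\gamma\int_0^\infty\frac{\Phi(x+tu)-\Phi(x-tu)}{t^{1+\gamma}}\,dt,\qquad c_\gamma^{-1}=2\int_0^\infty\frac{\sin t}{t^{1+\gamma}}\,dt .$$
The constants $c_\gamma$ are uniformly bounded. On the line, $\mathcal D_1^\gamma$ has Fourier symbol $i\langle\omega\rangle^\gamma$. A change of variables shows that $\mathcal D_u^\gamma$ maps $h(w\cdot x)$ to $\langle w\cdot u\rangle^\gamma(\mathcal D_1^\gamma h)(w\cdot x)$.

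Take $\gamma_1=1/\Lambda$ and $\gamma_2=\gamma_3=(1-\gamma_1)/2$. The product of the three symbols is $-i\omega$. Hence $\mathcal D_1^{\gamma_1}\mathcal D_1^{\gamma_2}\mathcal D_1^{\gamma_3}h=-h'$ for Schwartz functions $h$. By Fubini's theorem, the same holds for their convolutions with bounded functions, and in particular for $h=(H_1g_l)^{(j-1)}$. With $\Phi=\nabla^{j-1}H_1F$, we get
$$\mathcal D_{u_1}^{\gamma_1}\mathcal D_{u_2}^{\gamma_2}\mathcal D_{u_3}^{\gamma_3}\Phi(x)=-\sum_lA_l\prod_{a=1}^3\langle w_l\cdot u_a\rangle^{\gamma_a}\;w_l^{\otimes(j-1)} .\tag{10}$$

Let $u_1,u_2,u_3$ be independent standard Gaussian vectors. The left side of (10) integrates a signed sum of the eight values $\Phi(x\pm t_1u_1\pm t_2u_2\pm t_3u_3)$. This sum is odd in each $u_a$. Apply the Poincaré inequality successively in those $u_a$ for which $t_a<1$, and use (3). The sum has $L^2$ norm at most $8\sqrt{(j+1)!}\prod_a\min(1,t_a)$. Since
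$$\int_0^\infty\min(1,t)\,t^{-1-\gamma}\,dt\le2+1/\gamma,$$
the expected squared norm of (10) is at most $C\Lambda^2(j+1)!$.

For unit vectors $w,w'$, the Hermite expansion gives
$$\mathbb E\langle w\cdot u\rangle^\gamma\langle w'\cdot u\rangle^\gamma=\sum_{r\text{ odd}}\kappa_{\gamma,r}(w\cdot w')^r,\qquad \kappa_{\gamma,r}=\frac{I_r^2}{r!},\quad I_r=\mathbb E[\langle\xi\rangle^\gamma\mathrm{He}_r(\xi)] .$$
The function $h(a)=\langle a\rangle^\gamma$ satisfies $ah'=\gamma h$. Integration by parts therefore gives $I_{r+2}=(\gamma-r)I_r$, so
$$\frac{\kappa_{\gamma,r+2}}{\kappa_{\gamma,r}}=\frac{(r-\gamma)^2}{(r+1)(r+2)} .$$
As $\kappa_{\gamma,1}\ge c$, it follows that $\kappa_{\gamma,r}\ge cr^{-3/2-\gamma}$ for odd $r$, uniformly in $\gamma$.

The expected squared norm of the right side of (10) equals
$$\sum_{r_1,r_2,r_3\text{ odd}}\kappa_{\gamma_1,r_1}\kappa_{\gamma_2,r_2}\kappa_{\gamma_3,r_3}\,\|M_{j-1+r_1+r_2+r_3}\|^2 .$$
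Keeping the terms with $r_2=r_3=1$, we obtain
$$\sum_{r\ge j+2}r^{-3/2-1/\Lambda}\|M_r\|^2\le C\Lambda^2(j+1)! .$$
For $r\le K^4$ we have $r^{-1/\Lambda}\ge e^{-8}$. By (9), the term $r=j$ and the terms $r>K^4$ contribute at most $3\,j!$ in total. $\square$

Next we cluster the directions. Set
$$B=\lceil3\Lambda\rceil,\qquad \nu_b=2^bd^{1/4},\qquad \lambda_b=6\Lambda/\nu_b .$$
For $Q\subset[K]$, write $a_Q=\sum_{l\in Q}A_l$.

**Lemma 4.2.** *There are random, successively finer partitions $\Pi_0,\dots,\Pi_B$ of $[K]$, whose law depends only on $W$, with the following properties.*

- *The cells of $\Pi_B$ are singletons.*
- *If $l,m$ lie in the same cell of $\Pi_b$, then $|w_l-w_m|\le\lambda_b$.*
- *The sums $S_b^2=\sum_{Q\in\Pi_b}a_Q^2$ satisfy $\mathbb ES_b^2\le C2^jj!\,\Lambda^2\nu_b$.*

*Proof.* Let hyperplanes $\{y:u\cdot y=a\}$ arrive as a Poisson process, with intensity proportional to Gaussian measure in $u$ and Lebesgue measure in $a$. Normalize it so that hyperplanes separating $w$ from $w'$ arrive at rate $|w-w'|$. For $b<B$, let $\Pi_b$ group the indices whose directions have not been separated by time $\nu_b$.

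If $t=w_l\cdot w_m$, the probability that $l,m$ share a cell of $\Pi_b$ is
$$e^{-\nu_b\sqrt{2(1-t)}}=\frac{\nu_b}{\sqrt{2\pi}}\int_0^\infty e^{-y(1-t)}\,y^{-3/2}e^{-\nu_b^2/(2y)}\,dy=\sum_{r\ge0}\pi_rt^r .$$
Expanding $e^{yt}$ shows that $\pi_r\ge0$, and that $\pi_r\le C\nu_br^{-3/2}$ for $r\ge1$. Setting $t=1/2$ gives
$$\sum_{r<j}\pi_r\le2^je^{-\nu_b}\le2^jK^{-2}.$$
Since $\mathbb ES_b^2=\sum_r\pi_r\|M_r\|^2$, the bound for $b<B$ follows from Lemma 4.1 and (9). For $b=B$ it follows from (9), because $\nu_B\ge K$.

The diameter condition fails with probability at most $BK^2e^{-6\Lambda}\le1/2$. Conditioning on it at most doubles the expectations. $\square$

Let $w_l^b$ be the direction of the smallest index in the cell of $\Pi_b$ that contains $l$. Then
$$w_l^B=w_l,\qquad |w_l^b-w_l^{b-1}|\le\lambda_{b-1},\qquad |w_l^b-w_l^0|\le\lambda_0 .$$
Set
$$\mu=d^{-2/5},\qquad\beta=d^{-1/100},\qquad s=d^{3/100}.$$
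For $d\ge d_0$ we have $\lambda_0^2\le\mu\le\lambda_0\le\beta/2$ and $K\beta^D\le\mu$.

#### 4.5.1 Construction of $P$

We maintain a decomposition $w_l^0=p_l+v_l$, starting from $p_l=0$. Apply the following moves for as long as possible. In each move, the sign is chosen to shorten $v_l$.

(a) If $|v_l\cdot p_m|>\mu$ for some $l,m$, transfer $\pm(\mu/4)p_m$ from $v_l$ to $p_l$. Make the same transfer for all indices in the cell of $\Pi_0$ that contains $l$.

(b) If a unit vector $y$ satisfies $|v_l\cdot y|>\beta$ for at least $s$ indices $l$, take the nearest point $y'$ in a fixed $\beta/2$-net of the sphere, of size at most $(6/\beta)^d$. Transfer $\pm(\beta/2)y'$ from $v_l$ to $p_l$ for all these indices.

Throughout, $|v_l|\le1$ and $|p_l|\le2$, and both vectors are constant on the cells of $\Pi_0$. Move (a) decreases each affected $|v_l|^2$ by at least $\mu^2/4$. Move (b) decreases it by at least $\beta^2/4$. The process therefore stops, and at that point
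$$|v_l\cdot p_m|\le\mu\ \text{ for all }l,m,\qquad \#\{l:|v_l\cdot y|>\beta\}<s\ \text{ whenever }|y|\le1 .\tag{11}$$

Let $P$ have rows $p_l$. It is determined by $\Pi_0$ and the list of moves. There are at most $4K/\mu^2$ individual transfers, each described by $O(\Lambda)$ bits apart from the net points. At most $4K/(s\beta^2)$ net points are used, each described by $O(d\log d)$ bits. The partitions take $O(K\Lambda^2)$ bits. The total is $O(Kd)$.

#### 4.5.2 Construction of $\Sigma$

Let $\Gamma=(v_Q\cdot v_{Q'})_{Q,Q'\in\Pi_0}$. Record its diagonal entries and all entries exceeding $\beta$ in absolute value, with their positions, rounded to the nearest multiple of $\mu$. By (11) this takes $O(Ks\Lambda)=O(Kd)$ bits.

Let $\mathcal K$ be the set of positive semidefinite matrices that are within $\mu$ of each recorded entry and at most $\beta$ in absolute value elsewhere. This set is compact, convex and determined by the record. It contains $\Gamma$ and $\Gamma+(\mu/2)I$.

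Let $\Sigma_0$ be the unique maximizer of the determinant on $\mathcal K$. Differentiating $\log\det$ along the segment from $\Sigma_0$ to $\Gamma$ gives
$$\operatorname{tr}(\Sigma_0^{-1}\Gamma)\le|\Pi_0|\le K.\tag{12}$$
Let $J_b$ be the $K\times|\Pi_b|$ membership matrix of $\Pi_b$, and define
$$\Sigma=J_0\Sigma_0J_0^{\sf T}+\sum_{b=1}^B\lambda_{b-1}^2J_bJ_b^{\sf T}.$$
This matrix is positive definite and has diagonal at most $2$. Let $\mathfrak F$ be the set of all pairs $(P,\Sigma)$ that can arise. The bit counts give $\log|\mathfrak F|\le Ckd$.

To prove (i), put $L_0=J_0\Sigma_0^{1/2}$ and $L_b=\lambda_{b-1}J_b$, so that $\Sigma=\sum_bL_bL_b^{\sf T}$. The identity
$$w_l-p_l=v_l+\sum_{b=1}^B(w_l^b-w_l^{b-1})$$
expresses $W-P$ as $\sum_bL_bY_b$. Here $\|Y_0\|^2\le K$ by (12). For $b\ge1$, the rows of $Y_b$ have norm at most $1$. At most $K$ of these rows are nonzero in total, because an index becomes the smallest in its cell only once.

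With $L=(L_0,\dots,L_B)$, the matrix $L^{\sf T}\Sigma^{-1}L$ is an orthogonal projection. The trace in (i) is therefore at most $\sum_b\|Y_b\|^2\le2K$.

#### 4.5.3 Proof of (ii)

Identify each cell with its smallest index. We use the following estimate three times.

$(\ast)$ *Let $\mu\le\eta\le\beta$, and let $(\alpha_{lm})$ be an array whose rows and columns are indexed by subsets of $[K]$. Suppose that $|\alpha_{lm}-v_l\cdot v_m|\le\eta$ when $|v_l\cdot v_m|>\beta$, and that $|\alpha_{lm}|\le2\beta$ otherwise. Then for $r\ge D$, the matrix with entries $|\alpha_{lm}^r-(v_l\cdot v_m)^r|$ has operator norm at most $C^rs\eta$.*

Indeed, by (11), every row sum and column sum is at most $sr2^r\eta+2K(2\beta)^r\le C^rs\eta$.

Define the test tensor and its polynomial by
$$\Theta=\sum_{Q\in\Pi_0}a_Qv_Q^{\otimes j},\qquad \vartheta(y)=\langle\Theta,y^{\otimes j}\rangle,\qquad X=\|\Theta\| .$$
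Let $a=(a_Q)_{Q\in\Pi_0}$, so that $X^2=a^{\sf T}\Gamma^{\circ j}a$. Apply $(\ast)$ to $\Sigma_0$ and to the array $w_Q^0\cdot v_{Q'}=v_Q\cdot v_{Q'}+p_Q\cdot v_{Q'}$. This gives
$$a^{\sf T}\Sigma_0^{\circ j}a\le X^2+C^js\mu S_0^2,\qquad X^2\le\sum_lA_l\vartheta(w_l^0)+C^js\mu S_0^2 .\tag{13}$$
On the other hand, by (9),
$$\sum_lA_l\vartheta(w_l)=\langle M_j,\Theta\rangle\le\sqrt{j!}\,X.\tag{14}$$

We compare the sums in (13) and (14) by telescoping over the partitions. The mean value theorem and the Cauchy–Schwarz inequality give
$$\Big|\sum_lA_l\big(\vartheta(w_l)-\vartheta(w_l^0)\big)\Big|\le\sum_{b=1}^B\lambda_{b-1}S_b\Big(\sum_{Q\in\Pi_b}|\nabla\vartheta(y_{b,Q})|^2\Big)^{1/2},\tag{15}$$
where $y_{b,Q}$ lies on the segment between $w_Q^{b-1}$ and $w_Q^b$. In particular, $y_{b,Q}$ is within $\lambda_0$ of $w_Q^0$.

We have $\nabla\vartheta(y)=j\sum_{Q'\in\Pi_0}a_{Q'}(v_{Q'}\cdot y)^{j-1}v_{Q'}$. By (11), $y_{b,Q}\cdot v_{Q'}$ is within $2\lambda_0$ of $v_Q\cdot v_{Q'}$. So $(\ast)$ yields
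$$\Big(\sum_{Q\in\Pi_b}|\nabla\vartheta(y_{b,Q})-\nabla\vartheta(v_Q)|^2\Big)^{1/2}\le C^js\lambda_0S_0 .$$
The Gram matrix of the tensors $v_l^{\otimes(j-1)}$ has absolute row sums at most $s+K\beta^{j-1}\le2s$. Applying this to each slice of $\Theta$ gives
$$\sum_l|\nabla\vartheta(v_l)|^2\le2sj^2X^2 .$$

Put $U=\sum_{b=1}^B\lambda_{b-1}S_b$. The right side of (15) is then at most $C^jU(\sqrt s\,X+s\lambda_0S_0)$. Combine this with (13) and (14), absorb the terms linear in $X$, and use $\lambda_0^2\le\mu$. We obtain
$$X^2\le C^j\big(j!+s\mu S_0^2+sU^2\big).\tag{16}$$

It remains to pass from $\Sigma_0$ to $\Sigma$. The matrices $\Sigma$ and $J_0\Sigma_0J_0^{\sf T}$ differ only inside the cells of $\Pi_0$. For such a cell $Q$, put $t_b=(\Sigma_0)_{QQ}+\sum_{r<b}\lambda_r^2\le2$. For $l,m\in Q$,
$$\Sigma_{lm}^j=t_0^j+\sum_{b=1}^B(t_b^j-t_{b-1}^j)\,(J_bJ_b^{\sf T})_{lm},\qquad 0\le t_b^j-t_{b-1}^j\le j2^j\lambda_{b-1}^2 .$$
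Together with (13) and (16), this shows that
$$A^{\sf T}\Sigma^{\circ j}A\le a^{\sf T}\Sigma_0^{\circ j}a+j2^jU^2\le C^j\big(j!+s\mu S_0^2+sU^2\big).$$

Finally, Lemma 4.2 and Minkowski's inequality give
$$s\mu\,\mathbb ES_0^2\le C^jj!\,\Lambda^2d^{-0.12},\qquad s\,\mathbb EU^2\le C^jj!\,\Lambda^4d^{-0.22}.$$
Both are at most $C^jj!$, because $\Lambda\le d^{1/500}$. This proves (ii). $\square$

### 4.6 Proof of Proposition 3.7

We first bound the packing numbers of a polynomial image.

**Lemma 4.3.** *Let $\Phi:\mathbb R^p\to\mathbb R^m$ be a polynomial map of degree at most $r$, and let $0<\delta\le1$. Every $\delta$-separated subset of $\Phi(\mathbb R^p)\cap\{|y|\le2\}$ has at most $\exp\big(Cp\log(2r)\log(2/\delta)\big)$ elements.*

*Proof.* Associate with $y=\Phi(\theta)$ the halfspace $\{u\in\mathbb R^{m+1}:u\cdot(y,1)>0\}$. These halfspaces form a class of VC dimension at most $2p\log_2(8er)$.

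For $|y|,|y'|\le2$, the angle between $(y,1)$ and $(y',1)$ is at least $|y-y'|/5$. The two halfspaces thus differ on a set of Gaussian measure at least $|y-y'|/(5\pi)$. Haussler's bound completes the proof. $\square$

#### 4.6.1 A noisy copy of the network

Fix $F\in\mathcal G_k$ in the form (5); constants do not affect $G(F)$. Let $\rho=c\delta^2/R^2$ with $c$ small. Draw $(P,\Sigma)$ from Proposition 3.6 and put
$$Y=W+\sqrt{\rho/d}\;\Sigma^{1/2}\,\Xi,$$
where $\Xi$ is an independent $K\times d$ standard Gaussian matrix. We call $(P,\Sigma,Y)$ the *message*.

Fix $x$ with $|x|\le3R\sqrt d$. Given $(P,\Sigma)$, the vector $N=(Y-W)x$ is centered Gaussian with covariance $\rho_x\Sigma$, where $\rho_x=\rho|x|^2/d\le9c\delta^2$. In particular, $\sigma_l^2:=\rho_x\Sigma_{ll}\le1/16$. Define
$$T_lg(x)=\sum_{m=0}^D\frac{(-1)^m}{m!}\,\frac{\partial^m}{\partial z^m}\Big[(H_{1-z^2\sigma_l^2}\,g)(w_l\cdot x+zN_l)\Big]_{z=1}.\tag{17}$$
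Note that $w_l\cdot x+zN_l=(Yx)_l+(z-1)N_l$. So for a fixed message and fixed $x$, the expression (17) is linear in $g$ and a polynomial of degree at most $D$ in $w_l$.

The bracket in (17) has the Hermite expansion
$$\sum_{j\ge0}\frac{z^j}{j!}\,(H_1g)^{(j)}(w_l\cdot x)\,\sigma_l^j\,\mathrm{He}_j(N_l/\sigma_l).$$
By (2), this series converges in $L^2$ for $|z|<4$, so it can be differentiated term by term. For $j\ge1$ we have $\sum_{m\le D}(-1)^m\binom jm=(-1)^D\binom{j-1}D$, which vanishes when $j\le D$. Hence
$$T_lg(x)=H_1g(w_l\cdot x)+(-1)^D\sum_{j>D}\binom{j-1}D\frac{(H_1g)^{(j)}(w_l\cdot x)}{j!}\,\sigma_l^j\,\mathrm{He}_j(N_l/\sigma_l).\tag{18}$$

Terms of different orders are orthogonal. At order $j$, the Hermite factors for $l$ and $m$ have covariance $j!(\rho_x\Sigma_{lm})^j$. Proposition 3.6(ii) therefore gives
$$\mathbb E\Big(\sum_l\big[T_lg_l(x)-H_1g_l(w_l\cdot x)\big]\Big)^2\le\sum_{j>D}\frac{(4\rho_x)^j}{j!}\,C_0^jj!\le8C_0\rho_x .\tag{19}$$

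#### 4.6.2 Reduction to finitely many parameters

Let $L=4R\sqrt d$. Extend $g_l|_{[-L,L]}$ by reflection to a $4L$-periodic 1-Lipschitz function $\tilde g_l$. Let $g_l^\circ$ be the part of its Fourier series with frequencies $|\omega|\le\sqrt d$. These functions lie in a fixed space of dimension at most $7Rd$.

Put $b=w_l\cdot x$. By (18), for any $h$ of polynomial growth,
$$\mathbb E|T_lh(x)|^2\le|h|_b^2:=\sum_{j\ge0}\frac{|(H_1h)^{(j)}(b)|^2}{4^j\,j!}.$$
The function $g_l-\tilde g_l$ is 2-Lipschitz and vanishes within $\sqrt d$ of $b$. So (2) gives $|g_l-\tilde g_l|_b\le Ce^{-d/4}$.

Also, $|e^{i\omega\cdot}|_b=e^{-3\omega^2/8}$, and the Fourier coefficients of $\tilde g_l$ are at most $L$ in absolute value. So $|\tilde g_l-g_l^\circ|_b\le CL^2e^{-3d/8}$.

Summed over $l$, these errors are at most $e^{-d/5}$. Put $\widetilde\Psi(x)=u_0\cdot x+\sum_lT_lg_l^\circ(x)$. By (19) and the choice of $c$,
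$$\mathbb E\big(\widetilde\Psi(x)-H_1F(x)\big)^2\le\delta^2/128\qquad\text{whenever }|x|\le3R\sqrt d .\tag{20}$$

Define the linear map
$$\mathcal Lh=\Big(\zeta_i\,\mathbb E\big[h(z_i+\xi)\,\xi\,\mathbf 1\{|\xi|\le2\sqrt d\}\big]\Big)_{i\le n}.$$
We have $\nabla H_2F(z)=\mathbb E[H_1F(z+\xi)\xi]$. Since $H_1F$ is 1-Lipschitz and $\mathcal L$ annihilates constants,
$$|\mathcal LH_1F-G(F)|\le\mathbb E\big[|\xi|^2\mathbf 1\{|\xi|>2\sqrt d\}\big]\le\delta/8 .$$
Bessel's inequality and (20) give $\mathbb E|\mathcal L\widetilde\Psi-\mathcal LH_1F|^2\le\delta^2/128$. By Markov's inequality, with probability at least $1/2$,
$$|\mathcal L\widetilde\Psi-G(F)|\le\delta/4 .\tag{21}$$

For a fixed message, $\mathcal L\widetilde\Psi$ is a polynomial of degree at most $D+1$ in $u_0$, $W$ and the coefficients of the $g_l^\circ$. These are at most $9RKd$ real variables. The image $\mathcal V$ of this polynomial map depends on $F$ only through the message.

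#### 4.6.3 Counting

Let $\mathbb P_F$ be the law of the message. Define a reference law $\mathbb Q$ by choosing $(P,\Sigma)$ uniformly from $\mathfrak F$ and setting $Y=P+d^{-1/2}\Sigma^{1/2}\Xi$. The Gaussian relative entropy formula and Proposition 3.6(i) give
$$\mathrm{KL}(\mathbb P_F\,\|\,\mathbb Q)\le\log|\mathfrak F|+\frac{Kd}2\log\frac1\rho+Kd\le I:=Ckd\log(2R/\delta).$$

Let $\mathcal E_F$ be the set of messages whose image $\mathcal V$ contains a point within $\delta/4$ of $G(F)$. By (21), $\mathbb P_F(\mathcal E_F)\ge1/2$. The data-processing inequality gives
$$I\ge\mathbb P_F(\mathcal E_F)\log\frac1{\mathbb Q(\mathcal E_F)}-\log2,\qquad\text{so}\qquad \mathbb Q(\mathcal E_F)\ge\tfrac14e^{-2I}.$$

Now let $G(F_1),\dots,G(F_M)$ be $\delta$-separated; each has norm at most $1$. A message lying in several of the sets $\mathcal E_{F_m}$ yields that many $\delta/2$-separated points of $\mathcal V$, each of norm at most $2$. By Lemma 4.3, a message lies in at most $\exp(CRkd\log q\log(2/\delta))$ of these sets. Integrating with respect to $\mathbb Q$,
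$$\tfrac14Me^{-2I}\le\sum_{m=1}^M\mathbb Q(\mathcal E_{F_m})\le\exp\big(CRkd\log q\,\log(2/\delta)\big).$$
Since $I\le CRkd\log(2/\delta)$, the proposition follows. $\square$
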